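# Comparing quantum data across a lossy optical link

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bosonic interference measures the overlap of two $d$-dimensional states with a number of copies independent of $d$, whereas separated laboratories need $\Theta(\sqrt d)$. In a network, however, one state must first reach the other. We ask how many lossy modes it takes to keep this advantage. The sender may use any encoding, any energy and a free forward classical channel, but receives no feedback. At transmissivity $\eta\ge1/2$, polylogarithmically many modes suffice. For every fixed $0<\eta<1/2$, we prove that the answer is $\exp(\Theta(\sqrt{\log d}))$. Below this scale the link is no better than a classical one: even global operations on all copies need $\Omega(\sqrt d)$ copies. Above it, $d^{o(1)}$ copies suffice. For copy-by-copy encodings we find the exact leading exponent. For $K$-photon data in many modes, the optimal number of copies is $[(1-\eta)/\eta]^K$, up to a factor $O_\eta(\sqrt K)$.

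## I. Introduction

Two quantum states are far easier to compare together than apart. Li *et al.* [1] recently used this fact for machine learning on a photonic processor. Balanced beamsplitters and a photon-number parity readout estimate the overlap of two states to error $\epsilon$ from $O(\epsilon^{-2})$ copies, in any dimension $d$. Laboratories that exchange only classical messages need $\Theta(\sqrt d)$ copies even at constant error [2]. This gap motivates the proposal of Ref. [1] to use joint measurements in quantum networks.

Networks lose photons. The two-photon experiment of Ref. [1] removes loss by post-selection, which becomes exponentially costly for many-photon data. A single photon spread over $d$ modes tolerates loss, as weak-light fingerprints do [3], but then the number of modes is exponential in the number of qubits. Error correction avoids both costs only while at least half of the light arrives. What does it take to keep the advantage of a joint measurement beyond that point?

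Existing bounds do not reach this regime. Work on distributed overlap estimation treats classical links [2, 4, 5] or noiseless qubits [6, 7]. The latter bounds count shared entanglement, which a lossy link distributes at a positive rate [8], so they stop at $O(\log d)$ modes. Recent strong converses limit the fidelity of sending one state through an antidegradable channel [9] or the pure-loss channel [10]. Their finite-length estimates become uninformative beyond order $\log^2d$ channel uses. The opposite limit of arbitrarily many uses has been solved for erasure channels [11]. Moreover, a fidelity bound does not settle our question, because a sender with many copies need not deliver any particular one.

In this study, we determine the required number of modes up to a constant in the exponent. The upper bound combines standard erasure codes with the measurement of Ref. [1]. The main contribution is the lower bound, which holds for arbitrary collective encodings and measurements, without an energy constraint.

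## II. Overlap measurement across a link

Alice holds $N$ copies of an unknown state $\rho^{(A)}$ on $\mathbb C^d$, and Bob holds $N$ copies of $\rho^{(B)}$. They share randomness but no entanglement. A protocol has three steps:

1. Alice applies any quantum instrument to her copies, producing a classical message of any length and a state of $L$ optical modes.
2. The message arrives intact. Each mode passes through a pure-loss channel of transmissivity $\eta$.
3. Bob measures everything he holds and estimates $\mathrm{Tr}[\rho^{(A)}\rho^{(B)}]$.

A protocol *succeeds* if, for all pure inputs, its error is at most $1/4$ with probability at least $2/3$. Lower bounds in this model also cover two sources sending to a third node, since Bob can simulate that node and his own link.

For $0<\eta<1/2$, write

$$\lambda=\ln\frac{1-\eta}{\eta},\qquad \Lambda=\sqrt{\lambda\ln d}.$$

The scheme writes each copy as $k$ qudits, adds redundancy, and sends every qudit as one photon. Whenever enough photons arrive, Bob decodes and measures the overlap with one of his copies.

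**Theorem 1.** *The overlap of arbitrary states can be estimated to error $\epsilon$, with probability at least $2/3$, using:*

*(i) $N=O(\epsilon^{-2})$ copies and $O(\log^4d)$ modes per copy, if $\eta\ge1/2$;*

*(ii) $N=O_\eta(\sqrt k\,e^{\lambda k}\epsilon^{-2})$ copies and $O_\eta(k\max\{k,d^{1/k}\})$ modes per copy, for any integer $k\ge1$, if $0<\eta<1/2$.*

At constant error, the choice $k=\lceil\Lambda/\lambda\rceil$ in (ii) gives $N=e^{(1+o(1))\Lambda}$ and $L=e^{(2+o(1))\Lambda}$.

## III. Mode and sample complexity optimality

Table I places the scheme beside the distributed strategy and the new lower bound.

**Table I.** Resources at constant error and fixed $\eta$, as $d\to\infty$.

| Link | Total modes $L$ | Copies $N$ |
|---|---|---|
| Classical only [2] | $0$ | $\Theta(\sqrt d)$ |
| $\eta\ge1/2$ | $O(\log^4d)$ | $O(1)$ |
| $\eta<1/2$, best protocol | at most $e^{c\Lambda}$, with $c<1/\sqrt2$ | $\Theta(\sqrt d)$ |
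| $\eta<1/2$, Theorem 1 | $e^{(2+o(1))\Lambda}$ | $e^{(1+o(1))\Lambda}$ |

**Theorem 2.** *For every $0<\eta<1/2$ there is $c_\eta>0$ such that every successful protocol with $N\le\sqrt d/20$ copies and $L\ge2$ modes satisfies*

$$L\ln L\ \ge\ c_\eta\exp\sqrt{\lambda\ln(d/N)} .$$

Since $d/N\ge\sqrt d$, this gives the third row of Table I. In particular, a number of modes polynomial in the number of qubits saves at most a constant factor in copies over a classical link.

The number of copies in Theorem 1 is also nearly optimal.

**Theorem 3.** *Let $0<\eta<1/2$. Suppose Alice divides her copies into blocks and encodes each block separately in at most $\ell\ge1$ modes. If the protocol succeeds, then*

$$N\ \ge\ \frac1{230}\exp\left(\frac{\lambda\ln d}{6\lambda+\ln3\ell}\right).$$

*This holds for every protocol with $\ell=L$.*

If each copy is encoded separately in $\ell$ modes, the arithmetic–geometric mean inequality gives $\ln(N\ell)\ge2\Lambda-6\lambda-\ln690$. The least total number of modes for such protocols is therefore

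$$L=\exp\left[(2+o(1))\sqrt{\lambda\ln d}\right].$$

## IV. Comparison of multi-photon data

Consider the $K$-photon, $M$-mode data of Ref. [1], for which $d=\binom{M+K-1}{K}$. Give Alice the $L=NM$ modes that direct transmission would use, and allow any collective encoding. Fix $K$ and $0<\eta<1/2$. For all sufficiently large $M$, the optimal number of copies $N^*$ obeys

$$\frac1{240}\left(\frac{1-\eta}{\eta}\right)^{K}\le N^*\le O_\eta(\sqrt K)\left(\frac{1-\eta}{\eta}\right)^{K}.$$

The upper bound is Theorem 1 with $k=K+1$, which uses $o(M)$ modes per copy. Thus $N^*$ is bounded as $M\to\infty$. The exponent in Theorem 3, with $\ell=N^*M$, then tends to $\lambda K$, which gives the lower bound.

Post-selection costs order $\eta^{-K}$ copies. Up to the stated factors, the best possible encoding multiplies this cost by $(1-\eta)^K$.

## V. Discussion

Beyond 50% loss, joint measurements keep a large advantage, but only with a number of modes superpolynomial in the number of qubits. Plain post-selection on $k$ single-photon qudits already gives $\ln L\approx2\sqrt{\ln(1/\eta)\ln d}$ for the best $k$. With data in that format, the interferometer of Ref. [1] is optimal up to a constant in the exponent.

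The absence of feedback is essential. With a return channel and quantum memory, the parties can herald entanglement and teleport, using $O(\eta^{-1}\log d)$ modes and $O(1)$ copies. Theorem 2 shows that removing the return channel from such a link raises the cost to $\Theta(\sqrt d)$ copies.

Two questions remain open. For collective encodings, we locate the threshold value of $(\ln L)/\Lambda$ only between $1/\sqrt2$ and $2$. We have also not determined the optimal dependence on $\epsilon$.

## Methods

### Contraction under loss

Both lower bounds use Lemma S2, which shows that loss suppresses every test that certifies strong entanglement. For $\eta<1/2$, two independent receivers can each obtain the channel output, and no-cloning prevents both from passing such a test. We interpolate analytically between independent receivers and a single receiver, then apply Hadamard's three-circles theorem.

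Placing one decoder on two outputs is also the starting point of Ref. [9], which continues by polynomial approximation. Our interpolation was suggested by Frankl's bound $[\eta/(1-\eta)]^k$ for $k$-intersecting families [12] and Friedgut's spectral approach to such families [13].

### Collective encodings

For Theorem 2, a weak heterodyne measurement confines Alice's signal to dimension $e^{O(L\ln L)}$. On this space, Bob's measurement is a random matrix that depends on his input state. We expand it in Hermite polynomials and bound each degree through the matrix rearrangements of its coefficients, as in the noncommutative Khintchine inequalities of Ref. [14]. Lemma S2 contracts every rearrangement. Concentration on the sphere then accounts for the classical message.

For Theorem 3, we instead expand in the number of copies exchanged between the parties. The expansion is Chiribella's identity [15], which also underlies the lower bound in Ref. [2].

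# Supplementary Information

## SI. Preliminary

Let $a$ denote the input modes and $e$ an equal number of vacuum modes. The output modes are $b=\sqrt\eta\,a+\sqrt{1-\eta}\,e$. Writing $X(b)$ for a bounded operator $X$ acting on them, the adjoint of the loss channel is

$$\mathcal L^\dagger(X)=\langle0_e|X(b)|0_e\rangle .$$

It acts entry by entry on block matrices. Unmarked operator norms are spectral norms.

We write $\psi=|\psi\rangle\langle\psi|$. Let $P_n$ project onto the symmetric subspace of $(\mathbb C^d)^{\otimes n}$, of dimension $d_n=\binom{d+n-1}{n}$. For Haar-random $\psi$, we have $\mathbb E\,\psi^{\otimes n}=P_n/d_n$. If $h$ is $\kappa$-Lipschitz on the unit sphere of $\mathbb C^d$, with $d\ge2$, then [16]

$$\mathbb E\,e^{t(h-\mathbb Eh)}\le e^{t^2\kappa^2/(2d)}\qquad(t\in\mathbb R).\tag{S1}$$

A *test of degree $n$* is a family of operators $T_\psi=\langle\psi^{\otimes n}|T|\psi^{\otimes n}\rangle$ on the output modes, where $0\le T\le I$. Put $\bar T=\mathbb E\,T_\psi$.

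Following Ref. [2], consider two cases: the parties hold the same Haar-random state, or independent ones. Let Bob accept if his estimate exceeds $1/2$. A successful protocol accepts with probability at least $2/3$ in the first case. By Markov's inequality, it accepts with probability at most $1/3+4/d$ in the second.

Assume $d\ge48$, since Theorems 2 and 3 are otherwise trivial. For some value of the shared randomness, the two probabilities differ by at least $1/4$. If $\{\mathcal E_c\}$ is Alice's instrument and $T^c$ is Bob's test on message $c$, this reads

$$\frac14\le\mathbb E_\psi\sum_c\mathrm{Tr}\left[\mathcal E_c(\psi^{\otimes N})\,\mathcal L^\dagger(T^c_\psi-\bar T^c)\right].\tag{S2}$$

## SII. Overlap measurement scheme

**Proof of Theorem 1.** For $n=k+2t$ and any prime $p\ge n$, there is a quantum Reed–Solomon code that encodes $k$ qudits of dimension $p$ into $n$ and corrects $t$ erasures [17]. Take the least prime $p\ge\max\{n,d^{1/k}\}$. Send each code symbol as one photon in $p$ modes, using $np$ modes per copy.

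Loss replaces each symbol independently by the vacuum, which Bob can detect without disturbing the surviving symbols. He therefore recovers a copy exactly, and knows that he has, with probability

$$P_{\rm ok}=\Pr[\mathrm{Bin}(n,\eta)\ge k+t].$$

The parity measurement needs $O(\epsilon^{-2})$ recovered copies [1]. By a Chernoff bound, $N=O(\epsilon^{-2}/P_{\rm ok})$ suffices.

(i) Take $k=\lceil\log_2d\rceil$ and $t=2k^2$, so that $np=O(k^4)$. Each value of $\mathrm{Bin}(n,1/2)$ has probability at most $n^{-1/2}\le1/(2k)$. Fewer than $k$ values lie strictly between $t$ and $k+t$. Symmetry and monotonicity in $\eta$ give $P_{\rm ok}\ge1/4$.

(ii) Take $t=\lfloor(k+1)\eta/(1-2\eta)\rfloor$, so that $n=O_\eta(k)$. Then $t=\lfloor(n+1)\eta\rfloor$ is a most likely value of $\mathrm{Bin}(n,\eta)$. By Chebyshev's inequality its probability is at least $1/(4\sqrt n)$. Hence

$$P_{\rm ok}\ge\binom nt\eta^{k+t}(1-\eta)^t=e^{-\lambda k}\Pr[\mathrm{Bin}(n,\eta)=t]\ge\frac{e^{-\lambda k}}{4\sqrt n}.\qquad\square$$

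## SIII. Contraction under loss

From now on $0<\eta<1/2$. Set $q=\eta/(1-\eta)=e^{-\lambda}$ and $\sigma=\sqrt{1-q^2}$.

### A. Interpolation between two receivers

Add $L$ further modes $g$, independent of $a$ and $e$, and define mode by mode

$$e'=-qe+\sigma g,\qquad g'=\sigma e+qg,\qquad b'=\sqrt\eta\,a+\sqrt{1-\eta}\,e'.$$

Since $[b,b'^\dagger]=\eta-(1-\eta)q=0$, the modes $b$ and $b'$ form separate tensor factors.

For $\mathbf j\in\mathbb N^L$, let $|\mathbf j\rangle$ be the ancilla state with occupations $\mathbf j$ in the modes $g$ and vacuum in the orthogonal ancilla modes. Define $|\mathbf j'\rangle$ in the same way using $g'$. Let $\hat n_e$ count all photons in $e$.

**Lemma S1.** *For bounded $X,Y$, complex $|w|<1$ and $r=(w-q)/(1-qw)$,*

$$\langle0_e|Y(b)^\dagger r^{\hat n_e}X(b)|0_e\rangle=(1-qw)^L\sum_{\mathbf j}w^{|\mathbf j|}\langle\mathbf j'|Y(b')^\dagger X(b)|\mathbf j\rangle.\tag{S3}$$

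*Proof.* Both sides are separately weak-* continuous in $X$ and $Y$. It suffices to take displacement operators $X=D(\alpha)$ and $Y=D(\beta)$, whose span is weak-* dense. Both sides then factor over modes, so let $L=1$. The factors acting on $a$ agree.

Put $x=\sqrt{1-\eta}\,\alpha$, $y=\sqrt{1-\eta}\,\beta$ and $C=e^{-(|x|^2+|y|^2)/2}$. The ancilla factor on the left is $Ce^{rx\bar y}$. Normal ordering on the right gives

$$D_{e'}(y)^\dagger D_e(x)=Ce^{-qx\bar y}\exp(xe^\dagger-ye'^\dagger)\exp(\bar ye'-\bar xe).$$

We have $[e,g^\dagger]=[g',e'^\dagger]=0$, $[e',g^\dagger]=[g',e^\dagger]=\sigma$ and $[g',g^\dagger]=q$. The matrix element of the last two exponentials is therefore

$$\frac1{j!}\langle0|(g'+\sigma x)^j(g^\dagger+\sigma\bar y)^j|0\rangle=\sum_{i=0}^j\binom jiq^{j-i}\frac{(\sigma^2x\bar y)^i}{i!}.$$

Multiplying by $(1-qw)w^j$ and summing over $j$ gives $\exp[w\sigma^2x\bar y/(1-qw)]$. Finally, $-q+w\sigma^2/(1-qw)=r$. $\square$

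### B. The contraction bound

Define

$$\gamma=\gamma(\eta,L)=\frac{\lambda}{4\lambda+\ln3L}<\frac14.$$

**Lemma S2.** *Let $X=(X_{ij})$ be a finite, possibly rectangular, matrix of operators on $L$ modes. Suppose*

$$\|X\|\le1,\qquad\sum_{ij}X_{ij}X_{ij}^\dagger\le\delta I,\qquad\sum_{ij}X_{ij}^\dagger X_{ij}\le\delta I.$$

*Then $\|\mathcal L^\dagger(X)\|\le3\delta^\gamma$.*

*Proof.* Write $X$ for $X(b)$ and $X'$ for $X(b')$. Their entries commute. For vectors $\xi=(\xi_j)$ and $\zeta=(\zeta_l)$, Cauchy–Schwarz gives

$$|\langle\xi|X'^\dagger X|\zeta\rangle|=\Big|\sum_{ijl}\langle X_{il}^\dagger\xi_j|X_{ij}'^\dagger\zeta_l\rangle\Big|\le\delta\|\xi\|\|\zeta\|.\tag{S4}$$

First let $X$ be a projector. Fix a unit vector $\Psi$ on the block index and the input modes. Put

$$v=X(b)|\Psi,0_e\rangle,\qquad F=\|v\|^2=\langle\Psi|\mathcal L^\dagger(X)|\Psi\rangle,\qquad f(w)=\langle v|r(w)^{\hat n_e}|v\rangle.$$

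The map $w\mapsto r(w)$ preserves the unit disc. Hence $f$ is analytic in the disc, continuous on its closure, and bounded by $F$. Since $r(q)=0$,

$$f(q)=\|\mathcal L^\dagger(X)\Psi\|^2\ge F^2.$$

On the circle $|w|=q/(3L)$, Equations (S3) and (S4) give

$$|f(w)|\le\left(\frac{1+|w|}{1-|w|}\right)^L\delta\le2\delta.$$

The three-circles theorem yields $F^2\le(2\delta)^\theta F^{1-\theta}$, with $\theta=\lambda/(\lambda+\ln3L)$. Since $F\le1$ and $\theta/(1+\theta)\ge\gamma$, we obtain $F\le(2\delta)^\gamma$.

For general $X$, write $|X|=\int_0^1\Pi_t\,dt$, where $\Pi_t$ is the spectral projector of $|X|$ onto $(t,1]$. As $\Pi_t\le X^\dagger X/t^2$, its partial trace over the block index is at most $\delta/t^2$. For a projector, this partial trace equals both sums in the hypothesis. Thus

$$\|\mathcal L^\dagger(|X|)\|\le\int_0^1(2\delta/t^2)^\gamma dt\le3\delta^\gamma.$$

The same holds for $|X^\dagger|$. Applying the completely positive map $\mathcal L^\dagger$ to

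$$\begin{pmatrix}|X^\dagger|&X\\X^\dagger&|X|\end{pmatrix}\ge0$$

gives $\|\mathcal L^\dagger(X)\|^2\le\|\mathcal L^\dagger(|X|)\|\,\|\mathcal L^\dagger(|X^\dagger|)\|$. $\square$

## SIV. Mode complexity optimality

### A. Fluctuations of Bob's test

**Lemma S3.** *Let $T_\psi$ be a test of degree $N$, with $\nu=8N/d\le1$. Let $Q$ be a projector on the input modes of rank at most $e^m$, where $m\ge1$ is an integer. If $\beta=19m\nu^\gamma<1$, then*

$$\mathbb E_\psi\|Q\,\mathcal L^\dagger(T_\psi-\bar T)\,Q\|\le\frac{10\beta}{1-\beta}.$$

*Proof.* **Step 1: Gaussian variables.** Extend $T$ to an operator $0\le T^\sharp\le I$ on the output modes and the Fock space over $\mathbb C^d$. On the $n$-particle sector it is $P_n(T\otimes I)P_n$ for $n\ge N$, and zero otherwise.

Let $\alpha=\sqrt\nu z$, with $z$ a standard complex Gaussian vector in $\mathbb C^d$. Using the coherent state $|\alpha\rangle$, define

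$$G=\langle\alpha|T^\sharp|\alpha\rangle=\Pr[\mathrm{Poisson}(|\alpha|^2)\ge N]\;T_{\alpha/|\alpha|}.$$

The direction $\psi$ of $\alpha$ is Haar-random and independent of its length. After averaging, the Poisson count has mean $8N$ and variance $d\nu(1+\nu)\le16N$. By Chebyshev's inequality, $\mathbb E[G\,|\,\psi]=c\,T_\psi$ for a constant $c\ge1/2$. By Jensen's inequality it suffices to prove

$$\mathbb E\|Q\,\mathcal L^\dagger(G-\mathbb EG)\,Q\|\le5\beta/(1-\beta).\tag{S5}$$

**Step 2: Hermite weights.** Expand $G$ in orthonormal complex Hermite polynomials. The coefficients are

$$G_{\mathbf{jl}}=(\mathbf j!\,\mathbf l!)^{-1/2}\,\mathbb E[\partial_z^{\mathbf j}\partial_{\bar z}^{\mathbf l}G].$$

Phase invariance forces $|\mathbf j|=|\mathbf l|$. Let $G_s$ be the part with $|\mathbf j|=|\mathbf l|=s$. It is Hermitian and is the whole component of degree $2s$.

Differentiating coherent states gives $\partial_\alpha^{\mathbf j}G=\sqrt{\mathbf j!}\,\langle\alpha|T^\sharp D(\alpha)|\mathbf j\rangle$, where $|\mathbf j\rangle$ is now a Fock basis vector over $\mathbb C^d$. The vectors $D(\alpha)|\mathbf j\rangle$ are orthonormal, so

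$$\sum_{|\mathbf j|=s}\frac1{\mathbf j!}(\partial_z^{\mathbf j}G)(\partial_z^{\mathbf j}G)^\dagger\le\nu^sI.$$

For fixed $\mathbf j$, the $G_{\mathbf{jl}}$ are the $(\mathbf0,\mathbf l)$ coefficients of $\partial_z^{\mathbf j}G/\sqrt{\mathbf j!}$. Bessel's inequality therefore gives

$$\mathbb E\,G_s^2=\sum_{|\mathbf j|=|\mathbf l|=s}G_{\mathbf{jl}}G_{\mathbf{jl}}^\dagger\le\nu^sI.\tag{S6}$$

**Step 3: Rearranged coefficients.** Let $x=\sqrt2(\mathrm{Re}\,z,\mathrm{Im}\,z)$, a standard Gaussian vector in $\mathbb R^{2d}$. For a tuple of indices $I$, let ${:}x_I{:}$ be the Wick product, generated by ${:}e^{u\cdot x}{:}=e^{u\cdot x-|u|^2/2}$. Define block matrices, indexed by $I\in[2d]^i$ and $J\in[2d]^j$, by

$$W^{i,j}_{IJ}=\frac{\mathbb E[G\,{:}x_Ix_J{:}]}{\sqrt{i!\,j!}},\qquad V^{i,j}_{IJ}=\frac{\mathbb E[G\,{:}x_I{:}\,{:}x_J{:}]}{\sqrt{i!\,j!}}.$$

The map $(u_I)\mapsto\sum_Iu_I\,{:}x_I{:}/\sqrt{i!}$ is a contraction into Gaussian $L^2$. Since $\|G\|\le1$, we have $\|V^{i,j}\|\le1$.

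Comparing coefficients in ${:}e^{(u+v)\cdot x}{:}=e^{-u\cdot v}\,{:}e^{u\cdot x}{:}\,{:}e^{v\cdot x}{:}$ gives

$$W^{i,j}=\sum_l(-1)^l\sqrt{\binom il\binom jl}\;S_i\left(V^{i-l,j-l}\otimes I^{\otimes l}\right)S_j,$$

where $S_i$ symmetrises $i$ indices. For $i+j=2s$, Cauchy–Schwarz gives $\|W^{i,j}\|\le2^s$. The entries of $W^{i,j}$ are Hermitian, and by (S6),

$$\sum_{IJ}(W^{i,j}_{IJ})^2=\binom{2s}{i}\,\mathbb E\,G_s^2\le4^s\nu^sI.$$

Lemma S2, applied to $2^{-s}W^{i,j}$, now yields

$$\|\mathcal L^\dagger(W^{i,j})\|\le3\cdot2^s\nu^{s\gamma}\qquad(i+j=2s).\tag{S7}$$

**Step 4: Moments.** Let $Z_s=Q\,\mathcal L^\dagger(G_s)\,Q$. Identify Gaussian $L^2$ with a Fock space, so that multiplication by $x_k$ is $A_k+A_k^\dagger$ and Wick products are normally ordered. Multiplication by $Z_s$ becomes

$$\sum_{i+j=2s}\frac1{\sqrt{i!\,j!}}\sum_{IJ}Q\,\mathcal L^\dagger(W^{i,j}_{IJ})\,Q\otimes A_I^\dagger A_J .$$

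On the sector with $n$ quanta, the map $\phi\mapsto(A_J\phi)_J$ has norm $\sqrt{j!\binom nj}$. The $(i,j)$ term thus maps this sector to the one with $n'=n-j+i$ quanta, with norm at most $\sqrt{\binom{n'}i\binom nj}\,\|\mathcal L^\dagger(W^{i,j})\|$.

Starting from a constant function, $m$ multiplications produce at most $2sm$ quanta. By (S7), the compression to these sectors has norm at most

$$3\cdot2^s\nu^{s\gamma}\sum_{i+j=2s}\sqrt{\binom{2sm}i\binom{2sm}j}\le3\cdot2^s\nu^{s\gamma}\sqrt{(2s+1)\binom{4sm}{2s}}\le3\beta^s.$$

The last step uses $2s+1\le3^s$, $\binom{4sm}{2s}\le(2em)^{2s}$ and $4e\sqrt3<19$.

Summing $\mathbb E\|Z_s^m\zeta\|^2$ over an orthonormal basis $\{\zeta\}$ of the range of $Q$ gives $\mathbb E\,\mathrm{Tr}Z_s^{2m}\le e^m(3\beta^s)^{2m}$. Hence $\mathbb E\|Z_s\|\le3\sqrt e\,\beta^s\le5\beta^s$. The series $\sum_{s\ge1}Z_s$ converges in $L^2$ to the finite matrix in (S5). Summing over $s$ proves (S5). $\square$

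### B. Proof of Theorem 2

Unused modes can always be added. After adjusting $c_\eta$, we may therefore assume that $L$ exceeds a constant depending on $\eta$. Put $\tau=1-1/L$ and $\eta'=\eta/\tau<1/2$. Split the link into a stage of transmissivity $\tau$ followed by one of transmissivity $\eta'$. Below, primes refer to the second stage.

**Confining the signal.** Heterodyne the light discarded in the first stage, with outcome $\mu\in\mathbb C^L$. This does not affect Bob's statistics.

Consider displacing the transmitted light by $-\sqrt{\tau/(1-\tau)}\,\mu$. For a coherent input $|\alpha\rangle$, we have $\mu=\sqrt{1-\tau}\,\alpha+z$ with $z$ standard complex Gaussian. The displaced state is then coherent with amplitude $-\sqrt{L-1}\,z$. Averaged over $\mu$, it is thermal with $L-1$ photons per mode. Coherent projectors span a dense subspace of the trace class, so the same holds for every input state.

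Let $Q_\mu$ project onto states with at most $10^4L^2$ photons after this displacement. Its rank is at most $e^m$, where

$$m=\lceil L\ln(10^4L^2+1)\rceil.$$

By Markov's inequality, the conditional state has average weight at most $10^{-4}$ outside $Q_\mu$. Write $y=(c,\mu)$ and

$$h_y(\psi)=\|Q_\mu\,\mathcal L'^\dagger(T^c_\psi-\bar T^c)\,Q_\mu\|.$$

The gentle measurement bound $\|\rho-Q\rho Q\|_1\le2\sqrt{\mathrm{Tr}[\rho(I-Q)]}$ turns (S2) into

$$\tfrac14\le0.02+\mathbb E_{\psi,y}\,h_y(\psi).\tag{S8}$$

**Removing the classical message.** The variable $y$ is the outcome of a measurement on $\psi^{\otimes N}$. Given $y$, the density of $\psi$ relative to Haar measure is therefore $p_y(\psi)=d_N\mathrm{Tr}[\xi_y\psi^{\otimes N}]$, for some state $\xi_y$ on the symmetric subspace. Thus

$$\mathbb E\,p_y^2\le d_N^2/d_{2N}\le\binom{2N}N\le4^N.$$

The relative entropy of this posterior from Haar measure is consequently at most $N\ln4$.

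Also, $\|T^c_\psi-T^c_\phi\|\le\sqrt{1-|\langle\psi|\phi\rangle|^{2N}}$, so $h_y$ is $\sqrt N$-Lipschitz. The variational formula for relative entropy and (S1) give

$$\mathbb E[h_y\,|\,y]-\mathbb E_{\rm Haar}h_y\le\inf_{t>0}\left(\frac{N\ln4}t+\frac{tN}{2d}\right)\le\frac{2N}{\sqrt d}\le0.1.$$

**Conclusion.** Let $\beta=19m(8N/d)^{\gamma'}$, with $\gamma'=\gamma(\eta',L)$. If $\beta\le0.01$, Lemma S3 bounds the right side of (S8) by $0.02+0.1+0.102<1/4$, a contradiction. Hence $\beta>0.01$, that is,

$$\lambda'\ln\frac d{8N}\le(4\lambda'+\ln3L)\ln(1900m).$$

Since $\lambda'=\lambda-O_\eta(1/L)$ and $m=O(L\ln L)$, taking square roots gives

$$\sqrt{\lambda\ln(d/N)}\le\ln L+\ln\ln L+O_\eta(1).\qquad\square$$

## SV. Sample complexity optimality

**Lemma S4.** *Let the instrument $\{\mathcal E_c\}$ encode $k$ copies in $\ell$ modes, and let the $T^c_\psi$ be tests of degree $n$. With $\gamma=\gamma(\eta,\ell)$,*

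$$\Big|\mathbb E_\psi\sum_c\mathrm{Tr}\left[\mathcal E_c(\psi^{\otimes k})\,\mathcal L^\dagger(T^c_\psi-\bar T^c)\right]\Big|\le20k\,(n^2/d)^\gamma.$$

*Proof.* We may assume that the right side is below $1$, so $n^2<d$. For a test $T$, which we may take to equal $P_nTP_n$, put

$$A_j=d_j\,\mathbb E[(\psi^{\mathsf T})^{\otimes j}\otimes T_\psi],\qquad0\le A_j\le P_j\otimes I.$$

Let $\omega_c$ be the result of applying $\mathcal E_c$ to half of a maximally entangled state on two copies of the symmetric subspace. The quantity to be bounded is $|\sum_c\mathrm{Tr}[\omega_c\,\mathcal L^\dagger(A^c_k-P_k\otimes\bar T^c)]|$. Since $\sum_c\mathrm{Tr}\,\omega_c=1$, it suffices to bound the operator norm for a single test.

Let $F_s$ exchange $s$ of the first $j$ systems with $s$ of the last $n$. Grouping permutations by the number of systems exchanged gives

$$P_{j+n}=\binom{j+n}j^{-1}\sum_s\binom js\binom ns(P_j\otimes P_n)F_s(P_j\otimes P_n).$$

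Substituting into the definition of $A_j$, we find

$$A_j=c_j\sum_s\binom jsP_j(Y_s\otimes I)P_j,\qquad c_j=\prod_{i=0}^{j-1}\frac{d+i}{d+n+i},\qquad Y_s=\binom ns\frac{(\mathrm{Tr}_{n-s}T)^\Gamma}{d_n}.\tag{S9}$$

Here $\Gamma$ transposes the $s$ remaining copies, $Y_0=\bar T$, and $Y_s=0$ for $s>n$.

Binomial inversion gives

$$Y_s=\sum_j(-1)^{s-j}\binom sjc_j^{-1}P_s(A_j\otimes I)P_s.$$

Since $c_j^{-1}\le2^j$, it follows that $\|Y_s\|\le3^s$.

Next, $\mathrm{Tr}_{n-s}P_n=(d_n/d_s)P_s$ gives $\|Y_s^\Gamma\|\le\binom ns/d_s$. The two sums in Lemma S2 are unchanged by $\Gamma$. For $Y_s$, both are therefore at most $\binom ns^2/d_s\le(n^2/d)^s$.

Lemma S2 gives $\|\mathcal L^\dagger(Y_s)\|\le3\beta^s$ with $\beta=3(n^2/d)^\gamma$. Using (S9), $1-c_k\le kn/d$ and $k\beta<1$,

$$\|\mathcal L^\dagger(A_k-P_k\otimes\bar T)\|\le\frac{kn}d+3\left[(1+\beta)^k-1\right]\le\frac{kn}d+6k\beta\le20k\,(n^2/d)^\gamma.\qquad\square$$

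**Proof of Theorem 3.** In each of the two cases of Section SI, replace Alice's block inputs one at a time, changing $\psi^{\otimes k}$ to $P_k/d_k$. After all replacements, the two cases coincide.

At each step, the other blocks and Bob's copies can be absorbed into a test of degree at most $2N$ on the output of the current block. Lemma S4 bounds the change in acceptance probability by $20k(4N^2/d)^\gamma$. Summing over the blocks in both cases gives

$$\tfrac14\le40N\,(4N^2/d)^\gamma.$$

Since $4^\gamma\le\sqrt2$, we obtain $N^{1+2\gamma}\ge d^\gamma/230$. The theorem follows from $\gamma/(1+2\gamma)=\lambda/(6\lambda+\ln3\ell)$. $\square$
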